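# A (13/16 − ε)-approximation algorithm for generalized maximum linear arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM, the $n$ vertices of a graph with non-negative edge weights are assigned, one to one, to $n$ given points on a line, so as to maximize the total weighted length of the edges. Hassin and Rubinstein gave a $\frac13$-approximation. For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm whose expected value is at least $\frac{13}{16}-\varepsilon$ times the optimum, for arbitrary points. It is known that, under the Unique Games Conjecture, no ratio above approximately $0.858$ is possible. We also give a fast randomized $0.432$-approximation whose output does not depend on the points.

*Keywords:* Approximation algorithms; Linear arrangement; Semidefinite programming

## 1. Introduction

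An instance of the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM (GMLAP) consists of points $x_1\le\dots\le x_n$ and symmetric weights $w_{uv}\ge0$ on the pairs of distinct vertices of $V=\{1,\dots,n\}$. An *arrangement* is a bijection $\sigma$ from $V$ to the *positions* $1,\dots,n$. The goal is to find an arrangement that maximizes
$$\mathrm{val}(\sigma)=\sum_{u<v}w_{uv}\,|x_{\sigma(u)}-x_{\sigma(v)}|.$$
Hassin and Rubinstein [8] gave a $\frac13$-approximation, and we know of no better published ratio. The problem is a MAXIMUM QUADRATIC ASSIGNMENT PROBLEM with the triangle inequality, for which the ratios $\frac14$ [2] and $\frac{e-1}{2e}\approx0.316$ [10] are known.

The case $x_i=i$ is MAXIMUM LINEAR ARRANGEMENT. It has a $\frac12$-approximation [2,8], and an approximation scheme when the weights form a metric [4].

The case in which the points take two values is MAX CUT WITH GIVEN SIZES OF PARTS. Ageev and Sviridenko [1] obtained the ratio $\frac12$. Raghavendra and Tan [11] obtained approximately $0.858$ when both parts have linear size, and Makarychev, Pittu and Vakilian [9] extended this to all sizes. Austrin and Stanković [3] showed that, under the Unique Games Conjecture, it is NP-hard to exceed a constant of approximately $0.858$. Their bound also applies to the GMLAP.

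Our main result (Theorem 9) is a randomized $(\frac{13}{16}-\varepsilon)$-approximation for the GMLAP, in polynomial time for fixed $\varepsilon>0$. Since $\frac{13}{16}=0.8125$, it also improves the ratio for MAXIMUM LINEAR ARRANGEMENT. The gap between $0.8125$ and $0.858$ remains open.

We build on three ideas that were used for cuts: conditioning a semidefinite relaxation to reduce correlations [5,11], rounding by Gaussian thresholds that preserve marginals [11], and restricting the small side to vertices of high degree [9]. An arrangement is a chain of $n-1$ nested cuts of all sizes, so its cuts cannot be rounded separately. We use one Gaussian variable per vertex for the whole chain, with correlations given by a weighted sum over the cuts. We also carry out the restriction and the conditioning for all sizes at once, within a relaxation of polynomial size.

Unlike the algorithm of [8], ours uses the points, and its running time is a polynomial of high degree. We therefore add a simple variant of their algorithm. It is fast, ignores the points, and approximates in expectation the maximum cuts of all sizes within $(1-e^{-2})/2>0.432$.

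Section 2 proves an inequality on the rounding of a single cut. Section 3 shows how to restrict the positions of the vertices and how to repair an assignment that is not one to one. These results are used in Section 4 to obtain the main theorem. Section 5 contains the fast algorithm.

We write $\mathrm{cut}(S)$ for the weight of the edges between $S$ and $V\setminus S$, and $g(S)=\sum_{u\in S}g_u$ for a vector $g$. The vertices are numbered so that their degrees $d_u=\sum_vw_{uv}$ satisfy $d_1\ge\dots\ge d_n$. Let $D(q)=\sum_{u\le \min(q,n)}d_u$, so that $D(cq)\le cD(q)$ for positive integers $c,q$. For $1\le p<n$ let $\Delta_p=x_{p+1}-x_p$ and $\bar p=\min(p,n-p)$. The optimal value is denoted by $opt$.

## 2. Rounding a single cut

Let $\Phi$ be the standard normal distribution function. For jointly normal standard variables $Z,Z'$ with correlation $\rho$, let
$$\Gamma_\rho(a,b)=\Pr[\Phi(Z)\le a,\ \Phi(Z')\le b].$$
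We use the following standard identities, where $s=\Phi^{-1}(a)$, $t=\Phi^{-1}(b)$ and $|\rho|<1$:
$$\Gamma_\rho(\tfrac12,\tfrac12)=\frac14+\frac{\arcsin\rho}{2\pi},\qquad \frac{\partial\Gamma_\rho}{\partial a}=\Phi\Big(\frac{t-\rho s}{\sqrt{1-\rho^2}}\Big),\tag{1}$$
$$\frac{\partial\Gamma_\rho}{\partial\rho}=\varphi_\rho(s,t):=\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{s^2-2\rho st+t^2}{2(1-\rho^2)}\Big).\tag{2}$$

Put $\alpha=\frac{13}{16}$, $\beta=\frac3{16}$, and
$$\mu(a)=\min(a,1-a),\qquad\psi(a)=\max(a,1-a)^{-1/2}.$$
Thus $\psi(a)^2a(1-a)=\mu(a)$. Let $A_\rho(a,b)$ be the arithmetic mean of $\mu(a)$ and $\mu(b)$ if $\rho\le0$, and their geometric mean if $\rho>0$.

In the next theorem, $a+b-2z$ will be the probability that a cut separates the ends of an edge in the relaxation, and $a+b-2\Gamma_\rho(a,b)$ will be that probability after rounding. We will choose $\rho$ so that the last term has a non-negative weighted sum over the cuts.

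**Theorem 1.** *For every $\rho\in(-1,1)$ there is $\lambda\ge0$ with the following property. If two events have probabilities $a$ and $b$, and their intersection has probability $z$, then*
$$a+b-2\Gamma_\rho(a,b)\ \ge\ \alpha(a+b-2z)+2\lambda\big[\psi(a)\psi(b)(z-ab)-\rho A_\rho(a,b)\big].\tag{3}$$

**Proof.** Neither side changes if we exchange the events or complement both of them. By this and continuity, we may assume that $0<a\le b\le1-a$. Write $\Gamma=\Gamma_\rho$ and $\Psi=\psi(a)\psi(b)$. Then
$$0\le z\le a,\qquad \frac1{1-a}\le\Psi\le2.$$

**Suppose first that $\rho\le0$.** Write $-\rho=r=\cos\theta$ with $0<\theta\le\pi/2$, and set
$$\lambda=\frac{\beta}{\max(r,\,0.48)}\le\frac{25}{64}.$$
Since $\lambda\Psi<\alpha$, the right side of (3) is largest at $z=0$. We therefore have to prove
$$2\Gamma(a,b)\le\beta(a+b)-\lambda r\big(a+\mu(b)\big)+2\lambda\Psi ab.\tag{4}$$

*Case 1: $b=1-a$.* Let $f(a)=\Gamma(a,1-a)$ and $T=\tan(\theta/2)=(1-r)/\sin\theta\le1$. By (1), $f(\frac12)=\theta/(2\pi)$ and $f'(a)=1-2\Phi(Ts)$. Hence $f'(\frac12)=0$ and
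$$f''(a)=-2T\exp\big((1-T^2)s^2/2\big)\le-2T.$$
With $y=\frac12-a$, the left side of (4) is thus at most $\theta/\pi-2Ty^2$. The right side equals $\beta+\lambda(1-r)(1-2y)$. Maximizing the difference over $y$, we see that it suffices to prove
$$\frac\theta\pi-\lambda(1-r)+\frac{\lambda^2}2(1-r)\sin\theta\le\beta.\tag{5}$$

If $r\le0.48$, then $\lambda=\frac{25}{64}$ and $\lambda-\lambda^2/2>\frac5{16}$. Also $\theta/\pi\le\frac12-\frac r\pi\le\frac12-\frac5{16}r$. The left side of (5) is then at most $\frac12-\frac5{16}=\beta$.

If $r\ge0.48$, then $\lambda=\beta/r$, and (5) is equivalent to
$$U(\theta):=\frac{\theta\cos\theta}{\pi}+\frac9{512}(\tan\theta-\sin\theta)\le\beta.\tag{6}$$
The function $U$ increases on $[0,\pi/4]$. It is concave in the range $\cos\theta\ge0.48$, because there
$$U''(\theta)\le\sin\theta\,\Big[-\frac2\pi+\frac9{512}\Big(\frac2{0.48^3}+1\Big)\Big]\le0.$$
At $\theta_0=\arccos\frac35=0.927295\ldots$ we have $U(\theta_0)<0.18648$ and $-0.0069<U'(\theta_0)<0$. Since $\theta_0-\pi/4<0.142$, the tangent at $\theta_0$ gives, for $\theta\ge\pi/4$ in this range,
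$$U(\theta)<0.18648+0.0069\cdot0.142<0.1875=\beta.$$
This proves (6).

*Case 2: $b\le\frac12$.* Since $\rho\le0$, the density satisfies
$$\varphi_\rho(s_1,t_1)\varphi_\rho(s_2,t_2)\le\varphi_\rho(s_1,t_2)\varphi_\rho(s_2,t_1)\qquad(s_1\le s_2,\ t_1\le t_2).$$
Integrating over $s_1\le s\le s_2\le0$ and $t_1\le t\le t_2\le0$, and rearranging, gives
$$\Gamma(a,b)\,\Gamma(\tfrac12,\tfrac12)\le\Gamma(a,\tfrac12)\,\Gamma(b,\tfrac12).\tag{7}$$

Put $\gamma=2\theta/\pi$, $\tau=1-\gamma$ and $\eta=\min(1,\tau/\gamma)$. We claim that, for $0<a\le\frac12$,
$$\frac{\Gamma(a,\frac12)}a\le\frac\gamma2\big(1-\eta(1-2a)\big).\tag{8}$$
By (1), the left side is $\int_0^1q(ay)\,dy$, where $q(a)=\Phi(\kappa\Phi^{-1}(a))$ and $\kappa=\cot\theta$. At $a=\frac12$ it has value $\gamma/2$ and derivative $\tau$. Note that $q'(a)=\kappa\exp((1-\kappa^2)s^2/2)$.

- If $\theta\ge\pi/4$, then $q$ is concave on $(0,\frac12]$, and so is the left side of (8). Here $\eta=\tau/\gamma$, and the right side is the tangent at $\frac12$.
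- If $\theta<\pi/4$, the left side is convex and tends to $0$ as $a\to0$. Here $\eta=1$, and the right side is the chord.

This proves (8).

Now let $y=1-a-b\in[0,1)$ and $\beta'=\beta-\lambda r\ge0$. We have $\Gamma(\frac12,\frac12)=\gamma/4$. By (7), (8) and the inequality of the arithmetic and geometric means,
$$\frac{\Gamma(a,b)}{ab}\le\gamma(1-\eta y)^2,\qquad\frac{a+b}{2ab}\ge\frac2{1-y},\qquad\Psi\ge\frac2{1+y}.$$
Dividing (4) by $2ab$, we see that it follows from
$$\gamma(1-\eta y)^2\le\frac{2\beta'}{1-y}+\frac{2\lambda}{1+y}.\tag{9}$$

We use the inequality $(1-y/2)^2\le1/(1+y)$, which holds on $[0,1]$. If $r\ge\frac12$, then $\eta\ge\frac12$, and $\gamma\le2\lambda$ by (6). So (9) holds.

Let $r<\frac12$. Then $\eta=\tau/\gamma<\frac12$, and $\tau=\frac2\pi\arcsin r$ lies between $2r/\pi$ and $2r/3$. Convexity in $\eta$ gives
$$\gamma(1-\eta y)^2\le\gamma\Big(1-2\eta+\frac{2\eta}{1+y}\Big)=1-3\tau+\frac{2\tau}{1+y}.$$
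Moreover, $\lambda-\tau\ge\frac{16}9\beta'$. Indeed, for $r\ge0.48$ we have $\beta'=0$ and $\lambda>\frac13>\tau$. For $r\le0.48$ we have $\lambda-\tau\ge\frac{25}{64}-\frac23r\ge\frac13-\frac{25}{36}r=\frac{16}9\beta'$. By the Cauchy–Schwarz inequality,
$$\frac{2\beta'}{1-y}+\frac{2(\lambda-\tau)}{1+y}\ge\big(\sqrt{\beta'}+\sqrt{\lambda-\tau}\big)^2\ge\lambda-\tau+\frac{11}3\beta'.$$
Thus (9) follows from
$$1-\frac{4r}\pi\le\lambda+\frac{11}3\beta'.$$
On $[0.48,0.5]$ this says that $r(1-4r/\pi)\le\beta$. That function is decreasing there and is less than $0.1867$ at $0.48$. On $[0,0.48]$ both sides are linear in $r$, and at $r=0$ the inequality reads $1\le\frac{69}{64}$. This completes Case 2.

*Case 3: $\frac12<b<1-a$.* Fix $a$. By (1) and symmetry, the left side of (4) is convex in $b$. On $[\frac12,1-a]$ the right side is a linear function plus $2\lambda a\sqrt{b/(1-a)}$, so it is concave. Cases 1 and 2 give (4) at both ends of this interval, and hence throughout it.

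**Suppose now that $\rho>0$.** Set
$$\tau=\frac2\pi\arcsin\rho\le\rho,\qquad\lambda=\frac{1-\tau}{2(1-\rho)}\ge\frac12,\qquad\omega=\sqrt{a(1-a)b(1-b)}.$$
Then $A_\rho(a,b)=\Psi\omega$. We need two estimates. The first is
$$\Gamma(a,b)-ab\le\tau\omega.\tag{10}$$
By (2), for any $a\in(0,1)$ the ratio $(\Gamma_\rho(a,a)-a^2)/\tau$ is the average of $\frac14\exp(-s^2/(1+r))$ over $r\in[0,\rho]$, with weight $(1-r^2)^{-1/2}$. It is therefore non-decreasing in $\rho$, and at most its value $a(1-a)$ at $\rho=1$. This is (10) for equal arguments. In general, write $Z$ and $Z'$ as $\sqrt\rho\,Z_0$ plus independent normal noises. Then $\Gamma(a,b)-ab$ is the covariance of $\Pr[\Phi(Z)\le a\mid Z_0]$ and $\Pr[\Phi(Z')\le b\mid Z_0]$. Their variances are $\Gamma(a,a)-a^2$ and $\Gamma(b,b)-b^2$, so Cauchy–Schwarz gives (10).

The second estimate is
$$\tau-\lambda\rho\le\tfrac1{16}.\tag{11}$$
If $\rho\le\frac12$, then $\tau\le2\rho/3$ and $\lambda\ge(1+\rho/3)/2$. So $\tau-\lambda\rho\le\rho(1-\rho)/6\le\frac1{24}$. If $\rho\ge\frac12$, put $y=1-\tau\le\frac23$, so that $\rho=\cos(\pi y/2)$. By concavity, $\rho\ge1-3y/4$. Also $1-\rho\le\pi^2y^2/8\le5y^2/4$, so $\lambda\ge0.4/y$. Hence
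$$\tau-\lambda\rho\le1.3-y-0.4/y\le1.3-2\sqrt{0.4}<\tfrac1{16}.$$

As (3) is linear in $z$, it suffices to check $z=a$ and $z=0$. For $z=a$, it is enough to show that
$$a-\Gamma(a,b)\ge\lambda\Psi\big(a(1-b)-\rho\omega\big).$$
The left side is non-negative. If the right side is positive, then $\Psi\le2$, $a(1-b)\le\omega$ and (10) show that it is at most
$$\frac{1-\tau}{1-\rho}\big(a(1-b)-\rho\omega\big)\le a(1-b)-\tau\omega\le a-\Gamma(a,b).$$

For $z=0$, by (10) and $\Psi\ge1$ it is enough to show that
$$ab(1-\lambda\Psi)+\omega(\tau-\lambda\rho)\le\tfrac3{32}(a+b).$$
We have $ab\le(a+b)a(1-a)$ and $1-\lambda\Psi\le\frac{1-2a}{2(1-a)}$. So the first term is at most $(a+b)a(1-2a)/2\le(a+b)/16$. By (11) and $\omega\le(a+b)/2$, the second is at most $(a+b)/32$. □

## 3. Placements and arrangements

A *placement* is any map $\sigma$ from $V$ to the positions, and its value is defined as for an arrangement. Let $S_p(\sigma)=\{u:\sigma(u)\le p\}$. As in [8],
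$$\mathrm{val}(\sigma)=\sum_{p=1}^{n-1}\Delta_p\,\mathrm{cut}(S_p(\sigma)).\tag{12}$$
We measure all losses against
$$B=\sum_{p=1}^{n-1}\Delta_pD(\bar p).$$

**Lemma 2.** $B\le4\,opt$.

**Proof.** Take the random arrangement of [8]. Independently for each $i\le n/2$, it puts the vertices $2i-1$ and $2i$ at the positions $i$ and $n+1-i$, in random order. If $n$ is odd, vertex $n$ goes to the middle. One side of the $p$th cut consists of one random vertex from each of the first $\bar p$ pairs. Hence every edge that meets $\{1,\dots,2\bar p\}$ is cut with probability at least $\frac12$. These edges weigh at least $D(\bar p)/2$. Now apply (12). □

The *imbalance* of a vertex $u$ in a placement $\sigma$ is
$$g_u=\sum_vw_{uv}\,\mathrm{sgn}(\sigma(v)-\sigma(u)).$$
The edges inside a set $S$ cancel in $g(S)$. Therefore
$$|g_u|\le d_u,\qquad g(V)=0,\qquad|g(S)|\le\mathrm{cut}(S),\qquad g(S_p(\sigma))=\mathrm{cut}(S_p(\sigma)).\tag{13}$$
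DeVos and Nurse [6] used such quantities to describe the order of the vertices in a maximum linear arrangement. We use them to turn a placement into an arrangement.

**Lemma 3.** *Let $\sigma$ be a placement, and let the arrangement $\sigma'$ list the vertices in non-increasing order of their imbalance in $\sigma$. Then*
$$\mathrm{val}(\sigma')\ge\mathrm{val}(\sigma)-\sum_p\Delta_pD(\bar p)\,\frac{\big||S_p(\sigma)|-p\big|}{\bar p}.$$

**Proof.** Let $G(q)$ be the sum of the $q$ largest imbalances. Then $G$ is concave and $G(0)=G(n)=0$. Hence $G(q)\le\frac qpG(p)$ for $q\ge p$, and $G(q)\le\frac{n-q}{n-p}G(p)$ for $q\le p$. By (13), $0\le G(p)\le D(\bar p)$ and $G(p)\le\mathrm{cut}(S_p(\sigma'))$. Taking $q=|S_p(\sigma)|$, we get
$$\mathrm{cut}(S_p(\sigma))\le G(q)\le\mathrm{cut}(S_p(\sigma'))+D(\bar p)\,|q-p|/\bar p.$$
Now apply (12). □

Fix an integer $k\ge4$. Call a placement *admissible* if it puts every vertex $u$ at a position in
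$$J_u=\{\lceil u/k\rceil,\dots,n+1-\lceil u/k\rceil\}.$$
A vertex $u>k\bar p$ is on the same side of the $p$th cut in all admissible placements. The points with indices in $J_u$ span an interval of length $\Lambda_u=\sum_{p:\,u\le k\bar p}\Delta_p$. We have $\Lambda_1\ge\dots\ge\Lambda_n$ and
$$\sum_ud_u\Lambda_u=\sum_p\Delta_pD(k\bar p)\le kB.\tag{14}$$
The next lemma extends the approximate kernel of [9] from one cut to the whole chain.

**Lemma 4.** *Some admissible arrangement has value at least $opt-18B/k$.*

**Proof.** Let $g$ be the imbalance vector of an optimal arrangement $\sigma^*$. Fix an order $\prec$ of $V$ by non-increasing $g$. Divide $V$ into the blocks $\{1,\dots,k\},\{k+1,\dots,2k\},\dots$. From each complete block choose, uniformly and independently, an ordered pair of distinct vertices. Put the first in $R^+$ and the second in $R^-$, and let $R=R^+\cup R^-$.

Define $h_u=d_u$ on $R^+$, $h_u=-d_u$ on $R^-$, and $h_u=g_u$ elsewhere. Let $\sigma$ list the vertices by non-increasing $h$. Among equal values, list first $R^+$ by increasing index, then $V\setminus R$ according to $\prec$, and then $R^-$ by decreasing index.

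Each of the $\lceil u/k\rceil-1$ blocks before the block of $u$ contains a vertex of $R^+$ and a vertex of $R^-$. Their degrees are at least $d_u\ge|h_u|$, so the former precedes $u$ and the latter follows it. Thus $\sigma$ is admissible.

Fix $p\le n/2$, and let $S=S_p(\sigma)$ and $S^*=S_p(\sigma^*)$. Let $W$ be the weight of the edges inside $S$ that meet $R$. By (13), and since $S$ maximizes $h$ among sets of size $p$,
$$\begin{aligned}\mathrm{cut}(S)&=\mathrm{cut}(S\setminus R)+d(S\cap R)-2W\ \ge\ h(S)-2W\\&\ge h(S^*)-2W\ \ge\ \mathrm{cut}(S^*)-2d(S^*\cap R^-)-2W.\end{aligned}$$
Here $\mathbb E\,d(S^*\cap R^-)\le D(p)/k$.

Let $T$ consist of the first $2p$ vertices of $\prec$. If $|T\cap R|\le p$, then $S\setminus R\subseteq T$. Also, $S\subseteq\{1,\dots,kp\}$ by admissibility. So $\mathbb EW$ is bounded by the sum of three contributions.

- By Markov's inequality, $|T\cap R|>p$ has probability at most $4/k$. Since $W\le D(p)/2$, this event contributes at most $2D(p)/k$.
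- The edges with one end in $T$ and the other in $R$ have expected weight at most $\frac2kD(2p)\le4D(p)/k$.
- Two given vertices are both in $R$ with probability at most $4/k^2$. So the edges inside $R\cap\{1,\dots,kp\}$ have expected weight at most $\frac2{k^2}D(kp)\le2D(p)/k$.

Hence $\mathbb E\,\mathrm{cut}(S)\ge\mathrm{cut}(S^*)-18D(\bar p)/k$. For $p>n/2$ the same argument applies to the complementary sets, after reversing the orders, negating $g$ and $h$, and exchanging $R^+$ and $R^-$. By (12), $\mathbb E\,\mathrm{val}(\sigma)\ge opt-18B/k$. □

## 4. Generalized maximum linear arrangement

Given $0<\varepsilon<1$, set
$$k=\lceil100/\varepsilon\rceil,\qquad L=\min(n,k^4),\qquad M=8k^{12},\qquad K=\lceil M\ln M\rceil.$$
A *guess* fixes the positions of the vertices $1,\dots,L$ in a way that extends to an admissible arrangement. There are at most $n^L$ guesses, and they can be recognized by bipartite matching. Given a guess, a pair $(u,i)$ is *allowed* if $i\in J_u$ and, when $u\le L$, $i$ is the guessed position of $u$.

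A *local solution* is a symmetric positive semidefinite matrix $P$ with non-negative entries $P(u,i;v,j)$, whose rows and columns are indexed by the allowed pairs. Writing $P(u,i)$ for its diagonal entries, we require
$$\sum_jP(u,i;v,j)=P(u,i),\qquad\sum_iP(u,i)=1,\qquad\sum_uP(u,i)=1$$
for all values of the free indices, including $v=u$.

A local solution gives every two vertices a joint distribution of positions $(X_u,X_v)$, and these distributions have consistent marginals. Its value,
$$\mathrm{val}(P)=\sum_{u<v}w_{uv}\,\mathbb E_P|x_{X_u}-x_{X_v}|,$$
is linear in $P$. Replacing the constant $1$ in the constraints by a non-negative variable, called the *mass*, describes the non-negative multiples of local solutions.

For each $u$, divide the interval spanned by the points $x_i$, $i\in J_u$, into $M$ equal parts. This partitions $J_u$ into at most $M$ *cells* of consecutive positions, each spanning a length of at most $\Lambda_u/M$. Let $Y_u$ be the cell that contains $X_u$.

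We will condition on the cells of $O(\log n)$ vertices at a time, one for each scale. All of these vertices are determined by one number, which keeps the relaxation small. Let $\ell=\lceil\log_2n\rceil$. For a *seed* $s\in\{0,\dots,2^\ell-1\}$ let
$$Q(s)=\{1+(s\bmod2^j):0\le j\le\ell\}\cap V.$$
An *answer* $a$ to $s$ specifies a cell $a_v$ for every $v\in Q(s)$. A *history* is a sequence of at most $K$ pairs $(s,a)$. There are at most $2nM^{\ell+1}$ such pairs, so the number of histories is $n^{O(K\log M)}$.

The relaxation has, for every history $\chi$, a matrix $P^\chi$ that is a non-negative multiple of a local solution. It maximizes $\mathrm{val}(P^\emptyset)$ subject to
$$\begin{aligned}&P^\emptyset\text{ has mass }1,\\&P^\chi=\textstyle\sum_aP^{\chi,(s,a)}&&\text{for every seed }s\text{ and every }\chi\text{ of length less than }K,\\&P^{\chi,(s,a)}(v,i)=0&&\text{whenever }v\in Q(s)\text{ and }i\notin a_v.\end{aligned}\tag{15}$$
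This is a semidefinite program of polynomial size for fixed $\varepsilon$. An admissible arrangement that agrees with the guess gives a feasible solution of the same value: let $P^\chi$ be its rank one $0/1$ matrix if it agrees with all the answers in $\chi$, and zero otherwise.

To round a local solution $P$, let $\xi_{u,p}$ be the indicator of $X_u\le p$, and put
$$F_u(p)=\mathbb E_P\,\xi_{u,p},\qquad m_u=\sum_p\Delta_p\,\mu(F_u(p)).$$
Thus $m_u$ is the expected distance of $x_{X_u}$ from its median. Call $u$ *active* if $m_u>\Lambda_u/k^2$. For active $u$ and $v$ define
$$\rho_{uv}=\frac1{\sqrt{m_um_v}}\sum_p\Delta_p\,\psi(F_u(p))\,\psi(F_v(p))\,\mathrm{Cov}_P(\xi_{u,p},\xi_{v,p}).\tag{16}$$
For inactive $u$, set $\rho_{uu}=1$ and $\rho_{uv}=\rho_{vu}=0$ for $v\ne u$.

Each $\xi_{u,p}-F_u(p)$ is a linear combination of the indicators of $X_u=i$. So, for each $p$, the matrix of covariances has the form $C^{\mathsf T}PC$. It follows that $(\rho_{uv})$ is positive semidefinite. Its diagonal entries are $1$, because $\psi(a)^2a(1-a)=\mu(a)$. The algorithm is given in Fig. 1.

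> *Gaussian_GMLA*
>
> **input** Non-negative weights $w$, points $x_1\le\dots\le x_n$, and $0<\varepsilon<1$.
>
> **returns** An arrangement.
>
> **begin**
>
> 1. Solve (15) for every guess, and keep the solution of largest value.
> 2. Choose $t\in\{0,\dots,K-1\}$ uniformly, and set $\chi:=\emptyset$.
> 3. Repeat $t$ times: choose a uniform seed $s$, choose an answer $a$ with probability proportional to the mass of $P^{\chi,(s,a)}$, and append $(s,a)$ to $\chi$.
> 4. Let $P$ be $P^\chi$ divided by its mass, and compute $(\rho_{uv})$.
> 5. Draw a centered normal vector $(Z_u)$ with covariance matrix $(\rho_{uv})$. For each $u$ set $\sigma(u):=\min\{i:\Phi(Z_u)\le F_u(i)\}$.
> 6. Let $\sigma'$ list the vertices in non-increasing order of their imbalance in $\sigma$.
>
> **return** $\sigma'$.
>
> **end** *Gaussian_GMLA*

Fig. 1. Algorithm *Gaussian_GMLA*.

By (15), $\mathbb EP=P^\emptyset$. Lemma 4 therefore gives
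$$\mathbb E\,\mathrm{val}(P)\ge opt-18B/k.\tag{17}$$
Given $P$, the position $\sigma(u)$ has the distribution of $X_u$. Also, $u\in S_p(\sigma)$ exactly when $\Phi(Z_u)\le F_u(p)$.

**Lemma 5.** $\mathbb E[\mathrm{val}(\sigma)\mid P]\ge\alpha\,\mathrm{val}(P)-2B/k$.

**Proof.** Let $u\ne v$ be active. Write $\rho=\rho_{uv}$, $a_p=F_u(p)$, $b_p=F_v(p)$ and $z_p=\mathbb E_P\,\xi_{u,p}\xi_{v,p}$. The expected length of the edge $uv$ is $\sum_p\Delta_p(a_p+b_p-2z_p)$ under $P$. After rounding it is $\sum_p\Delta_p(a_p+b_p-2\Gamma_\rho(a_p,b_p))$.

Suppose that $|\rho|<1$. Apply (3) for each $p$, multiply by $\Delta_p$, and add. The multiplier $\lambda$ is the same for all $p$. By (16), the bracketed terms add up to
$$\rho\Big(\sqrt{m_um_v}-\sum_p\Delta_pA_\rho(a_p,b_p)\Big).$$
If $\rho\le0$, the inner sum equals $(m_u+m_v)/2\ge\sqrt{m_um_v}$. If $\rho>0$, it is at most $\sqrt{m_um_v}$ by Cauchy–Schwarz. In both cases the expression is non-negative, so the edge keeps at least a fraction $\alpha$ of its expected length.

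This argument uses only the joint distribution of $(X_u,X_v)$. If $|\rho|=1$, mix that distribution with a small multiple of the product of its marginals. This shrinks $\rho$, and the same conclusion follows in the limit.

Now let $u$ be inactive, and let $c$ be a median of $x_{X_u}$. Since the marginals are preserved, for every $v\ne u$,
$$\mathbb E\big[|x_{\sigma(u)}-x_{\sigma(v)}|\ \big|\ P\big]\ge\mathbb E_P|c-x_{X_v}|-m_u\ge\mathbb E_P|x_{X_u}-x_{X_v}|-2m_u.$$
By (14), the total loss on edges with an inactive end is at most $2\sum_ud_u\Lambda_u/k^2\le2B/k$. □

It remains to show that the sets $S_p(\sigma)$ have nearly the right sizes. Let $I_{uv}$ be the mutual information of $Y_u$ and $Y_v$ under $P$, with natural logarithms. The next lemma is the entropy argument of [5,11], applied to all scales together.

**Lemma 6.** *For every vertex $u$ and every $1\le q\le n$, we have $\mathbb E\sum_{v\le q}I_{uv}\le2q/M$.*

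**Proof.** Run Step 3 for $K$ rounds, and let $P_0,\dots,P_K$ be the resulting local solutions. Fix the history leading to $P_t$, the next seed $s$, and a vertex $v\in Q(s)$. Group the answers according to $a_v$.

By (15), $a_v$ has the distribution of $Y_v$ under $P_t$. Given $a_v$, the average distribution of $Y_u$ under $P_{t+1}$ is its conditional distribution under $P_t$ given $Y_v=a_v$. By concavity of entropy, the entropy of $Y_u$ drops in expectation by at least $I_{P_t}(Y_u;Y_v)$. In particular, since $1\in Q(s)$, the expected drop is non-negative for every seed.

Choose $j$ with $q\le2^j<2q$. The number $1+(s\bmod2^j)$ is uniform on $\{1,\dots,2^j\}$. Averaged over $s$, the expected drop is therefore at least $\frac1{2q}\sum_{v\le q}I_{P_t}(Y_u;Y_v)$. The expected drops in the $K$ rounds add up to at most $\ln M$. Averaging over $t$ gives the bound $2q\ln M/K\le2q/M$. □

**Lemma 7.** *For $u\ne v$, we have $|\rho_{uv}|\le2k^2\big(\sqrt{I_{uv}}+\sqrt{2/M}\big)$.*

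**Proof.** We may assume that $u<v$ and that both are active. Let $\hat\xi_{u,p}$ indicate that the first position of the cell $Y_u$ is at most $p$, and define $\hat\xi_{v,p}$ in the same way. Then $\sum_p\Delta_p|\xi_{u,p}-\hat\xi_{u,p}|\le\Lambda_u/M$, and similarly for $v$.

The new variables are functions of $Y_u$ and $Y_v$. By Pinsker's inequality, their covariance is at most $\sqrt{I_{uv}}$ in absolute value. Hence $c_p=\mathrm{Cov}_P(\xi_{u,p},\xi_{v,p})$ satisfies
$$|c_p|\le\sqrt{I_{uv}}+\mathbb E_P|\xi_{u,p}-\hat\xi_{u,p}|+\mathbb E_P|\xi_{v,p}-\hat\xi_{v,p}|.$$
Also $|c_p|\le1$, and $c_p=0$ unless $v\le k\bar p$. Since $\Lambda_v\le\Lambda_u$,
$$\sum_p\Delta_p|c_p|\le\Lambda_v\sqrt{I_{uv}}+\min\Big(\Lambda_v,\frac{2\Lambda_u}M\Big)\le\sqrt{\Lambda_u\Lambda_v}\,\big(\sqrt{I_{uv}}+\sqrt{2/M}\big).$$
Substitute this in (16), using $\psi\le\sqrt2$ and $\sqrt{m_um_v}>\sqrt{\Lambda_u\Lambda_v}/k^2$. □

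**Lemma 8.** *For every $1\le p<n$, we have $\mathbb E\big||S_p(\sigma)|-p\big|\le\bar p/k$.*

**Proof.** Given $P$, the mean of $|S_p(\sigma)|$ is $\sum_uF_u(p)=p$. Let $q=\min(n,k\bar p)$. Membership in $S_p(\sigma)$ can be random only for the vertices $u$ with $L<u\le q$. So if $q\le L$, then $|S_p(\sigma)|=p$ with probability one.

Otherwise $\bar p>k^3$, and hence $q\le\bar p^2/k^2$. By (2),
$$|\Gamma_\rho(a,b)-ab|\le\frac{|\arcsin\rho|}{2\pi}\le\frac{|\rho|}4.$$
Lemmas 6 and 7, with Jensen's inequality, give
$$\mathbb E\sum_{\substack{u,v\le q\\u\ne v}}|\rho_{uv}|\le4k^2q^2\sqrt{2/M}=\frac{2q^2}{k^4}\le\frac{2\bar p^2}{k^2}.$$
Therefore
$$\mathbb E\big(|S_p(\sigma)|-p\big)^2\le\frac14\Big(q+\frac{2\bar p^2}{k^2}\Big)\le\frac{\bar p^2}{k^2},$$
and the lemma follows by Cauchy–Schwarz. □

**Theorem 9.** *For every fixed $0<\varepsilon<1$, Algorithm Gaussian_GMLA runs in polynomial time. For all non-negative weights and all points $x_1\le\dots\le x_n$, it returns an arrangement of expected value at least $(\frac{13}{16}-\varepsilon)\,opt$.*

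**Proof.** By Lemmas 3 and 8, Step 6 loses at most $B/k$ in expectation. Together with Lemma 5, (17) and Lemma 2, this gives
$$\mathbb E\,\mathrm{val}(\sigma')\ge\alpha\Big(opt-\frac{18B}k\Big)-\frac{3B}k\ge\Big(\alpha-\frac{84}k\Big)opt\ge(\alpha-0.84\,\varepsilon)\,opt.$$
The algorithm solves at most $n^L$ semidefinite programs, each with $n^{O(K\log M)}$ variables and constraints.

The remaining slack covers finite precision on rational input. The linear constraints of the relaxation define a bounded rational polytope. In time polynomial in its size and in $\log(1/\zeta)$, the ellipsoid method finds a point of this polytope whose value is at least the optimum of the relaxation minus $\zeta B$, and whose matrices have no eigenvalue below $-\zeta$. The identity $\mathbb EP=P^\emptyset$ and Lemmas 6 and 7 use only the linear constraints.

The probability of ending at a history of mass below $\sqrt\zeta$ is at most $\sqrt\zeta$ times the number of histories. At any other history, $(\rho_{uv})$ has no eigenvalue below $-\zeta'$, where $\zeta'=\mathrm{poly}(n,k)\sqrt\zeta$. This holds because $m_u>\Lambda_u/k^2$ for active $u$. Dividing the off-diagonal entries by $1+\zeta'$ makes the matrix positive semidefinite. By (2), it changes each $\Gamma_{\rho_{uv}}(a,b)$ by $O(\sqrt{\zeta'})$.

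Every placement has value at most $(x_n-x_1)nd_1\le nB$. So an exponentially small $\zeta$, and sampling with polynomially many bits, make the total additional loss at most $0.16\,\varepsilon\,opt$. □

## 5. Max cut with given sizes of parts

The random arrangement of [8] does not depend on the points. Each of its cuts is, in expectation, a $\frac13$-approximation for MAX CUT WITH GIVEN SIZES OF PARTS. This guarantee improves if the order by degrees is replaced by the greedy covering order. That order was used for quadratic assignment in [10], and the constant below appears in Feldman's work [7] on symmetric submodular maximization.

Choose $v_1,\dots,v_n$ in turn, where $v_i$ has maximum weighted degree in the graph that remains after deleting $v_1,\dots,v_{i-1}$. Independently for each $i\le n/2$, put $v_{2i-1}$ and $v_{2i}$ at the positions $i$ and $n+1-i$, in random order. If $n$ is odd, put $v_n$ in the middle. With a heap this takes $O((m+n)\log n)$ time, where $m$ is the number of edges of positive weight.

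**Theorem 10.** *Let $\sigma$ be this random arrangement. For every $1\le p<n$,*
$$\mathbb E\,\mathrm{cut}(S_p(\sigma))\ge\frac{1-e^{-2}}2\max_{|S|=p}\mathrm{cut}(S).$$
*Consequently, $\mathbb E\,\mathrm{val}(\sigma)\ge\frac{1-e^{-2}}2\,opt$ for all points $x_1\le\dots\le x_n$.*

**Proof.** Let $C$ be the maximum on the right. Some set of $\bar p$ vertices covers edges of weight at least $C$. If $v_1,\dots,v_i$ cover weight $c_i<C$, then some vertex of that set has remaining degree at least $(C-c_i)/\bar p$. Hence $C-c_{i+1}\le(1-1/\bar p)(C-c_i)$, and so $c_{2\bar p}\ge(1-e^{-2})C$.

As in Lemma 2, every edge that meets $\{v_1,\dots,v_{2\bar p}\}$ is in the $p$th cut with probability at least $\frac12$. This proves the first claim, and the second follows from (12). □
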